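\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\title{Look-Ahead Affine Scaling Solves Linear and Semidefinite Programming Problems in Nearly $\sqrt n$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Dikin's primal Affine Scaling method is the simplest Interior Point Method, and Morshed and Noor-E-Alam proposed to accelerate it with momentum. We prove that momentum gives a square-root acceleration, provided that it is placed correctly. If Dikin's direction is computed at $2x_k-x_{k-1}$ and applied at $x_k$, the method reduces the optimality gap of a Linear or Semidefinite Programming problem of order $n$ by a factor $e^{-L}$ in $O(\sqrt n\,L\log(nL))$ iterations from the usual starting points. It solves one linear system per iteration and uses no centering direction, barrier parameter or line search. More generally, every linear momentum scheme with geometrically decaying weights has an explicit look-ahead parameter $\theta$. All schemes with $\theta>1/2$ satisfy this bound. All schemes with $\theta<1/2$, including Dikin's method, the heavy ball and Nesterov's usual scheme, need $\Omega(nL)$ iterations on a semidefinite problem in two variables, even from its analytic center. We also obtain feasible dual solutions at the accelerated rate, and give a restarted algorithm that is polynomial from every interior point when the optimal set is bounded.

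\medskip
\noindent\textit{\textbf{Key words:}} Linear Programming, Semidefinite Programming, Affine Scaling, Momentum, Iteration Complexity

\section{Introduction}
\label{sec:intro}

The \textit{Affine Scaling} (AFS) method of Dikin \cite{dikin} solves a \textit{Linear Programming} (LP) problem by repeatedly minimizing the objective over an ellipsoid inscribed in the feasible region. It was rediscovered by Barnes \cite{barnes} and Vanderbei \textit{et al.} \cite{vmf}. Tsuchiya and Muramatsu \cite{tm} proved that it converges on degenerate problems when each step covers a fixed fraction, at most $2/3$, of the distance to the boundary. Mascarenhas \cite{masc} showed that longer steps can fail. Megiddo and Shub \cite{ms} found continuous AFS trajectories that pass near all vertices of a Klee--Minty cube. For \textit{Semidefinite Programming} (SDP), Muramatsu \cite{mura} showed that AFS can converge to a non-optimal point, as Vanderbei \cite{semiinf} had shown for semi-infinite LP.

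Polynomial relatives of AFS have been obtained by changing the search direction. Barnes \textit{et al.} \cite{bcj} added centering steps. Monteiro \textit{et al.} \cite{mar} used a primal-dual scaling and proved an $O(nL^2)$ iteration bound, where $L$ is the input length. Their bound approaches $O(\sqrt nL)$ when power series of increasing order are used. Jansen \textit{et al.} \cite{jrt} obtained $O(nL)$ with a primal-dual ellipsoid. Sturm and Zhang \cite{sz} and Renegar and Sondjaja \cite{rs} reached the classical $\sqrt n$ bound of \textit{Interior Point Methods} by replacing the ellipsoid with a quadratic cone. Kannan and Narayanan \cite{kn} used random steps in Dikin's ellipsoids. To our knowledge, no bound close to $\sqrt n$ has been published for a method that only combines Dikin's original directions.

Morshed and Noor-E-Alam \cite{mn} proposed to keep these directions and add momentum, as Polyak \cite{polyak} and Nesterov \cite{nesterov} did for gradient descent. They studied the asymptotic behavior of their \textit{Generalized AFS} (GAFS), reported shorter running times than AFS, and suggested an extension to SDP. Their work leaves open whether momentum can improve the worst-case complexity of AFS.

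\subsection{Motivation \& Contribution}

Two momentum formulas appear in \cite{mn}, and they are treated there as interchangeable. The first computes Dikin's direction at an auxiliary point. The second, which defines GAFS, computes it at the current iterate. We show that the position of this point decides the complexity. For the LP $\min\{c^Tx: Ax=b,\ x\ge0\}$, our simplest algorithm is
\begin{equation}
\label{eq:simple}
\begin{gathered}
U_k=\operatorname{diag}(2x_k-x_{k-1}),\qquad s_k=c-A^T(AU_k^2A^T)^{-1}AU_k^2c,\\
x_{k+1}=x_k-\alpha\,\frac{U_k^2s_k}{\|U_ks_k\|},\qquad x_{-1}=x_0 .
\end{gathered}
\end{equation}
We analyze all linear schemes of this kind for SDP, which contains LP. Each scheme has a \emph{look-ahead} $\theta$, which measures in steps how far the scaling point lies ahead of the iterate. AFS has $\theta=0$ and \eqref{eq:simple} has $\theta=1$. The results are as follows.
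\begin{itemize}
\item \textit{Acceleration.} If $\theta>1/2$, then $O(\sqrt nL\log(nL))$ iterations with step size of order $1/\log(nL)$ reduce the gap by a factor $e^{-L}$ (Theorem \ref{thm:rate}). This holds from the analytic center, from a wide neighborhood of the central path and from the big-$M$ starting point. No non-degeneracy is assumed. From the first two kinds of start, an average of the dual estimates is dual feasible and certifies the accuracy (Theorem \ref{thm:dual}).
\item \textit{Sharp threshold.} If $\theta<1/2$, then $\Omega(nL)$ iterations are necessary on an explicit SDP (Theorem \ref{thm:lower}). On the same problem AFS, GAFS and Nesterov's usual scheme never halve the gap when their step sizes are at least $16/\sqrt{n-1}$, whatever nonnegative momentum coefficients they use (Theorem \ref{thm:gafs}).
\item \textit{Arbitrary starting points.} Restarting from convex combinations of iterates gives a bound that is polynomial in $n$ and in the logarithms of the accuracy and of the eccentricity of the start (Theorem \ref{thm:restart}). This covers the starting points of Megiddo and Shub.
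\end{itemize}

The analysis does not keep the iterates near the central path. Along a continuous AFS trajectory, the inverse of the iterate changes by the integral of the dual slack estimate \cite{bl,am}. A discrete method commits an error in this identity at every step. We show that for $\theta>1/2$ the accumulated error is positive semidefinite, up to small boundary terms and a remainder that is exponentially small in $1/\alpha$. An error of this sign only helps dual feasibility.

We borrow several tools. The extrapolation in \eqref{eq:simple} is the one used for variational inequalities by Popov \cite{popov} and Malitsky \cite{malitsky}. The bound on the remainder adapts a complex-parameter argument of Gelfreich and Vieiro \cite{gv} to recursions with memory, and uses Herrmann's maximally flat filter \cite{herrmann}. The restarts are counted by a determinant argument as in Khachiyan's rounding algorithm \cite{khachiyan}. The lower bound combines a curved boundary, as in \cite{mura,semiinf}, with repeated constraints, as in \cite{dnt}.

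Section \ref{sec:alg} describes the algorithms. Section \ref{sec:primal} proves the main inequality, and Section \ref{sec:rate} derives the iteration bounds. Section \ref{sec:dual} treats the dual sequence, Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conc} concludes. The technical lemmas are in the appendices.

\section{AFS with Look-Ahead}
\label{sec:alg}

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n\ge2$, with $\ip XY=\tr(XY)$. For a linear map $\cA:\mathbb S^n\to\R^m$, consider
\begin{equation}
\label{eq:P}
\begin{aligned}
\textbf{(P):}\quad&\min\{\ip CX:\ \cA X=b,\ X\succeq0\},\\
\textbf{(D):}\quad&\max\{b^Ty:\ \cA^*y+S=C,\ S\succeq0\}.
\end{aligned}
\end{equation}
LP is the case of diagonal data and a diagonal starting point, and then all our iterates are diagonal. Put $\cL=\ker\cA$. For $U\succ0$, the local norm is $\|H\|_U=\|U^{-1/2}HU^{-1/2}\|_F$. We write $\|\cdot\|_2$ for the spectral norm, and $U\approx_sV$ for $e^{-s}U\preceq V\preceq e^sU$.

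Dikin's direction $D(U)$ is the solution of the \textit{Ellipsoidal Approximating Problem}
\begin{equation}
\label{eq:EAP}
\min\{\ip CH:\ H\in\cL,\ \|H\|_U\le1\}.
\end{equation}
Let $y(U)$ solve $\cA(U(C-\cA^*y)U)=0$, and put $S(U)=C-\cA^*y(U)$ and $\sigma(U)=\|U^{1/2}S(U)U^{1/2}\|_F$. By Lemma \ref{lem:EAP},
\[
D(U)=-\frac{US(U)U}{\sigma(U)},\qquad \ip C{D(U)}=-\sigma(U).
\]

A \emph{momentum scheme} is a sequence of real weights $\beta_1,\beta_2,\dots$ with $\limsup_j|\beta_j|^{1/j}<1$. Its \emph{look-ahead} is
\[
\theta=\sum_{j\ge1}\beta_j .
\]
We study two algorithms.

\medskip
\textbf{Look-Ahead AFS (LAFS):} Algorithm \ref{alg:1} adds the momentum to the scaling point $U_k$. The weights $(1,0,0,\dots)$ give \eqref{eq:simple}.

\begin{algorithm}[h]
\caption{Look-Ahead Affine Scaling Algorithm (\textbf{LAFS})}\label{alg:1}
\begin{algorithmic}[1]
\State Input: a strictly feasible $X_0$, weights $(\beta_j)$, a step size $\alpha$ and an integer $K$
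\For{$k=0,1,\dots,K-1$}
\State $U_k=X_k+\sum_{j=1}^k\beta_jG_{k-j}$
\State $y_k=y(U_k)$, \ $S_k=S(U_k)$, \ $t_k=\alpha/\sigma(U_k)$
\State $G_k=\alpha D(U_k)=-t_kU_kS_kU_k$
\State $X_{k+1}=X_k+G_k$
\EndFor
\State \Return $X_K$
\end{algorithmic}
\end{algorithm}

This form includes the familiar momentum methods. For $|\beta|<1$ and $P_{-1}=P_0=X_0$, consider
\begin{equation}
\label{eq:twopar}
\begin{aligned}
U_k&=P_k+\gamma(P_k-P_{k-1}),\\
P_{k+1}&=P_k+\beta(P_k-P_{k-1})+(1-\beta)\alpha D(U_k).
\end{aligned}
\end{equation}
Solving the linear recursion gives $P_k=X_k-\sum_{j=1}^k\beta^jG_{k-j}$. Hence the points $U_k$ are those of LAFS with
\[
\beta_j=\beta^{j-1}\bigl(\gamma(1-\beta)-\beta\bigr),\qquad \theta=\gamma-\frac{\beta}{1-\beta}.
\]
The heavy ball ($\gamma=0$) and Nesterov's usual scheme ($\gamma=\beta$) both have $\theta<1/2$.

\medskip
\textbf{Restarted AFS (RAFS):} Algorithm \ref{alg:2} is meant for starting points very close to the boundary. It uses the output of LAFS to improve the starting point.

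\begin{algorithm}[h]
\caption{Restarted Affine Scaling Algorithm (\textbf{RAFS})}\label{alg:2}
\begin{algorithmic}[1]
\State Input: a strictly feasible $V_0$, weights $(\beta_j)$, a step size $\alpha$ and an integer $K$
\For{$s=0,1,2,\dots$}
\State Let $X$ be the output of $K$ iterations of LAFS started at $V_s$
\If{$\ip{V_s^{-1}}X\le7n$} \Return $X$
\EndIf
\State $V_{s+1}=(nV_s+X)/(n+1)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence of the primal sequence}
\label{sec:primal}

In this section we bound the objective values of the LAFS iterates. Arithmetic is exact, and we assume the following throughout:
\begin{itemize}
\item (P) has a strictly feasible point and an optimal solution $X^*$.
\item The objective is not constant on the feasible region.
\item The map $\cA$ is onto.
\end{itemize}
We write $\Delta(X)=\ip C{X-X^*}$ and $\Delta_k=\Delta(X_k)$. The positive constants $c_0,c_1,\dots$, and those implied by $O(\cdot)$ and $\Omega(\cdot)$, depend only on the weights. For \eqref{eq:simple} they are absolute.

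For the analysis, we continue the recursion beyond $K$, and set $X_k=U_k=X_0$ and $G_k=0$ for $k<0$. Then
\begin{equation}
\label{eq:Urec}
U_{k+1}=U_k+\sum_{j\ge0}a_jG_{k-j},\qquad a_0=1+\beta_1,\quad a_j=\beta_{j+1}-\beta_j\ \ (j\ge1).
\end{equation}
Fix an integer $\ell\ge1$ with $\sum_j|\beta_j|8^{j/\ell}<\infty$, and define
\[
M=\sum_{j\ge0}|a_j|4^{j/\ell}+\sum_{j\ge1}j|\beta_j|4^{j/\ell},\qquad \kappa=2M\alpha .
\]
Since $\sum_ja_j=1$, we have $1\le M<\infty$. We always take the step size of LAFS small enough that
\begin{equation}
\label{eq:small}
e^{2\kappa}\le2^{1/\ell}.
\end{equation}

\begin{theorem}
\label{thm:feas}
For every momentum scheme and all $k\ge0$:
\begin{enumerate}
\item $X_k$ and $U_k$ are strictly feasible, and $\|G_{k-j}\|_{U_k}\le\alpha e^{\kappa j}$ for $j\ge0$.
\item $\|X_k-U_k\|_{U_k}$ and $\|U_{k+1}-U_k\|_{U_k}$ are at most $\kappa/2$, and $X_k\approx_\kappa U_k\approx_\kappa U_{k+1}$.
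\item $\ip C{X_k-X_{k+1}}=\alpha^2/t_k>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $U_0,\dots,U_k$ are positive definite and $U_i\approx_\kappa U_{i+1}$ for $i<k$. Since $\|G_i\|_{U_i}=\alpha$ for $0\le i\le k$, Lemma \ref{lem:norms} gives $\|G_{k-j}\|_{U_k}\le\alpha e^{\kappa j}$. By \eqref{eq:Urec}, \eqref{eq:small} and the definition of $U_k$, both norms in part (2) are at most $M\alpha=\kappa/2$. Lemma \ref{lem:norms} now gives $X_k\approx_\kappa U_k\approx_\kappa U_{k+1}$, which completes the induction. The equality constraints hold because $G_i\in\cL$. Finally, $-\ip C{G_k}=\alpha\sigma(U_k)=\alpha^2/t_k$.
\end{proof}

We next compare $t_kS_k$ with $X_{k+1}^{-1}-X_k^{-1}$. Fix $z\in\R^n$ and define
\begin{equation}
\label{eq:defs}
w_k=X_k^{-1}z,\quad \varphi_k=z^Tw_k,\quad p_k=w_k-w_{k+1},\quad q_k=w_k-U_k^{-1}z .
\end{equation}
Vectors are measured in the norms $|v|_k=(v^TU_kv)^{1/2}$.

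\begin{theorem}
\label{thm:identity}
For all $k\ge0$ we have $G_kw_k=X_{k+1}p_k$ and
\[
d_k:=t_kz^TS_kz-(\varphi_{k+1}-\varphi_k)=(2q_k-p_k)^TX_{k+1}p_k-q_k^TG_kq_k .
\]
\end{theorem}

\begin{proof}
First, $G_kw_k=X_{k+1}w_k-z=X_{k+1}p_k$. It follows that
\[
\varphi_k-\varphi_{k+1}=z^Tp_k=w_{k+1}^TX_{k+1}p_k=(w_k-p_k)^TG_kw_k .
\]
Since $t_kS_k=-U_k^{-1}G_kU_k^{-1}$, we also have $t_kz^TS_kz=-(w_k-q_k)^TG_k(w_k-q_k)$. Adding the two equations gives $d_k=(2q_k-p_k)^TG_kw_k-q_k^TG_kq_k$.
\end{proof}

\begin{remark}
If $p_k$ varies slowly, then $q_k$ is close to $\theta p_k$, and $d_k$ is close to $(2\theta-1)|p_k|_k^2$. This is the source of the threshold $1/2$. The difficulty is that $p_k$ need not vary slowly relative to its own size, for example when a variable changes direction. Individual terms $d_k$ can then be negative, so we bound their sum.
\end{remark}

The next theorem is the main inequality of the paper.

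\begin{theorem}
\label{thm:key}
Let $\theta>1/2$. There is $c_0>0$ with the following property. If $K\ge2$, $0<\alpha\le c_0/\log K$ and $\lambda_j=(1+1/K)^{-j-1}$, then for every strictly feasible $X_0$,
\begin{equation}
\label{eq:key}
3X_0^{-1}+2\sum_{j=0}^{k-1}\lambda_jt_jS_j\ \succeq\ e^{-1}X_k^{-1}\qquad(0\le k\le K).
\end{equation}
\end{theorem}

\begin{proof}
Put $\tau=\theta-1/2$. Fix $z\in\R^n$ and $h\ge1$, and let
\begin{equation}
\label{eq:energies}
E_0=\sum_{k=0}^{h-1}|p_k|_k^2,\quad E_1=\sum_{k=0}^{h-1}|p_k-p_{k-1}|_k^2,\quad E_2=\sum_{k=0}^{h-1}|q_k-\theta p_k|_k^2 .
\end{equation}
By Theorem \ref{thm:feas} and \eqref{eq:small}, $U_k/2\preceq X_{k+1}\preceq2U_k$ and $G_k\preceq\alpha U_k$. Write $2q_k-p_k=2\tau p_k+2(q_k-\theta p_k)$ in Theorem \ref{thm:identity}. The Cauchy--Schwarz inequality gives
\[
\sum_{k=0}^{h-1}d_k\ge\tau E_0-4\sqrt{E_0E_2}-\alpha\bigl(\theta\sqrt{E_0}+\sqrt{E_2}\bigr)^2 .
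\]
Lemma \ref{lem:q} states that $\sqrt{E_2}\le M(\sqrt{E_1}+2\kappa\sqrt{E_0})$. Moreover, $4M\sqrt{E_0E_1}\le\tau E_0/4+16M^2E_1/\tau$. The other negative terms are $O(\alpha(E_0+E_1))$. Hence, when $c_0$ is small enough,
\begin{equation}
\label{eq:coercive}
\sum_{k=0}^{h-1}d_k\ge\frac\tau2E_0-c_1E_1 .
\end{equation}
By Lemma \ref{lem:smooth}, for all integers $r\ge1$ and $N\ge\ell r$ with $400MN\alpha\le1$,
\begin{equation}
\label{eq:smooth}
E_1\le c_2\Bigl(\frac rNE_0+N\alpha^2(\varphi_0+\varphi_h)+N4^{-r}\sum_{k=0}^{h-1}\varphi_k\Bigr).
\end{equation}
Fix an integer $\Lambda\ge\max\{\ell,2c_1c_2/\tau\}$. Let $r$ be the least positive integer with $c_1c_2\Lambda r4^{-r}\le1/(2K)$, and put $N=\Lambda r$. Then $N=O(\log K)$. A small enough $c_0$ therefore ensures both $400MN\alpha\le1$ and $c_1c_2N\alpha^2\le1/2$. Substituting \eqref{eq:smooth} in \eqref{eq:coercive}, we obtain
\[
\sum_{k=0}^{h-1}t_kz^TS_kz\ge\frac12\varphi_h-\frac32\varphi_0-\frac1{2K}\sum_{k=0}^{h-1}\varphi_k .
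\]
The vector $z$ was arbitrary, so
\[
X_h^{-1}\preceq H_h:=3X_0^{-1}+2\sum_{k=0}^{h-1}t_kS_k+\frac1K\sum_{k=0}^{h-1}X_k^{-1}.
\]
This also holds for $h=0$. It implies $H_{h+1}\preceq(1+1/K)H_h+2t_hS_h$, that is,
\[
\lambda_hH_{h+1}\preceq\lambda_{h-1}H_h+2\lambda_ht_hS_h,\qquad\lambda_{-1}=1 .
\]
Summing over $0\le h<k$ shows that the left side of \eqref{eq:key} is at least $\lambda_{k-1}H_k$. For $k\le K$ we have $\lambda_{k-1}\ge1/e$, and \eqref{eq:key} follows.
\end{proof}

\begin{theorem}
\label{thm:gap}
Under the hypotheses of Theorem \ref{thm:key}, let $1\le k\le K$ and let $Z$ be feasible with $\ip CZ\le\ip C{X_k}$. Put $\delta_j=\ip C{X_j-Z}$. Then
\begin{align}
\sum_{j=0}^{k-1}t_j\delta_j&\le5\bigl(\ip{X_0^{-1}}Z+k\alpha\sqrt n\bigr),\label{eq:sum}\\
\delta_k&\le\delta_0\exp\Bigl(-\frac{k^2\alpha^2}{5(\ip{X_0^{-1}}Z+k\alpha\sqrt n)}\Bigr).\label{eq:gap}
\end{align}
\end{theorem}

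\begin{proof}
Since $X_j-Z\in\cL$, we have $\ip{S_j}Z=\ip{S_j}{X_j}-\delta_j$. By the Cauchy--Schwarz inequality and Theorem \ref{thm:feas},
\begin{equation}
\label{eq:CS}
t_j\ip{S_j}{X_j}\le t_j\sigma(U_j)\|X_j\|_{U_j}\le\alpha e^\kappa\sqrt n\le\tfrac32\alpha\sqrt n .
\end{equation}
The inner product of \eqref{eq:key} with $Z\succeq0$ therefore gives
\[
2\sum_{j=0}^{k-1}\lambda_jt_j\delta_j\le3\ip{X_0^{-1}}Z+3k\alpha\sqrt n .
\]
Here $\delta_j>0$ and $\lambda_j\ge1/e$. As $3e/2<5$, this proves \eqref{eq:sum}.

Let $\pi_j=1-\delta_{j+1}/\delta_j\in(0,1]$. Part (3) of Theorem \ref{thm:feas} gives $t_j\delta_j=\alpha^2/\pi_j$. Thus
\[
\sum_{j=0}^{k-1}\pi_j\ge\frac{k^2}{\sum_{j=0}^{k-1}1/\pi_j}=\frac{k^2\alpha^2}{\sum_{j=0}^{k-1}t_j\delta_j}.
\]
Now \eqref{eq:gap} follows from \eqref{eq:sum} and $\delta_k/\delta_0=\prod_j(1-\pi_j)\le\exp(-\sum_j\pi_j)$.
\end{proof}

\section{Convergence Rate}
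\label{sec:rate}

We now turn Theorem \ref{thm:gap} into iteration bounds. For $B\ge2$, let $K(B)$ be the least integer $K\ge2$ with $c_0K/\log K\ge B$. Then $K(B)=O(B\log B)$.

\begin{theorem}
\label{thm:rate}
Let $\theta>1/2$, $L\ge1$ and $R\ge\ip{X_0^{-1}}{X^*}$. Run LAFS with
\[
K=K\bigl(10\sqrt n\,L+\sqrt{10RL}\bigr),\qquad\alpha=c_0/\log K .
\]
Then $\Delta_K\le e^{-L}\Delta_0$. In particular, if $R=O(n)$, the number of iterations is
\[
O\bigl(\sqrt n\,L\log(nL)\bigr).
\]
\end{theorem}

\begin{proof}
The choice of $K$ gives $K^2\alpha^2\ge10RL$ and $K^2\alpha^2\ge10LK\alpha\sqrt n$. Hence $K^2\alpha^2\ge5L(R+K\alpha\sqrt n)$. Apply \eqref{eq:gap} with $Z=X^*$ and $k=K$.
\end{proof}

\begin{remark}
The usual starting points have $R=O(n)$. Suppose that
\begin{equation}
\label{eq:start}
X_0^{-1}\preceq\hat S:=\hat tC-\cA^*\hat y\quad\text{for some }\hat t\ge0\text{ and }\hat y\in\R^m .
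\end{equation}
Then $\ip{X_0^{-1}}{X^*}\le\ip{\hat S}{X^*}\le\ip{\hat S}{X_0}$. At the analytic center and on the central path, \eqref{eq:start} holds with equality, so we may take $R=n$. In the wide neighborhood, where a dual feasible $S$ satisfies $X_0^{1/2}SX_0^{1/2}\succeq\omega\ip S{X_0}I/n$ for a fixed $\omega>0$, we may take $R=n/\omega$.

For LP no centrality is needed. The big-$M$ problem has the constraints $Ax+(b-Ax^0)x_{n+1}=b$ and starts at $(x^0,1)$. Suppose that $x^0>0$ dominates an optimal solution $x^*$ of the original problem, and that $x_{n+1}$ is expensive enough. Then $(x^*,0)$ is optimal and $\sum_ix_i^*/x_i^0\le n$. For integer data of length $L$, numbers of size $2^{O(L)}$ suffice, and the standard rounding applies once the gap is $2^{-O(L)}$. Thus \eqref{eq:simple} solves every LP that has an optimum in $O(\sqrt nL\log(nL))$ iterations.
\end{remark}

From an arbitrary start, Theorem \ref{thm:rate} depends on $\sqrt R$, which can be exponential in the input length. Restarting makes the dependence logarithmic.

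\begin{theorem}
\label{thm:restart}
Let $\theta>1/2$ and let $V_0$ be strictly feasible. Suppose that $\ip{V_0^{-1}}X\le R$ for every feasible $X$ with $\ip CX\le\ip C{V_0}$. For $0<\epsilon\le1/e$, put $L=\log(R/\epsilon)$. There is $c_3$ such that RAFS, with $K=K(c_3\sqrt nL)$ and $\alpha=c_0/\log K$, returns a point $X$ with $\Delta(X)\le\epsilon\Delta(V_0)$. The total number of Dikin directions computed is
\[
O\bigl(n^{3/2}L^2\log(nL)\bigr).
\]
\end{theorem}

Such an $R$ exists whenever the optimal set is bounded. Taking $X=V_0$ shows that $R\ge n$.

\begin{proof}
Every $V_s$ is strictly feasible and satisfies $\ip C{V_s}\le\ip C{V_0}$. For $Y\succeq0$ we have $\det(I+Y)\ge1+\tr Y$. At each restart, therefore,
\[
\frac{\det V_{s+1}}{\det V_s}\ge\Bigl(1+\frac1n\Bigr)^{-n}\Bigl(1+\frac{\ip{V_s^{-1}}X}n\Bigr)\ge\frac8e>e .
\]
The arithmetic-geometric mean inequality gives $\det V_s/\det V_0\le(R/n)^n$. Hence $s\le n\log(R/n)$ at every stage, which proves the bound on the number of directions. It also gives $V_s\succeq e^{-s/n}V_0\succeq(n/R)V_0$, so that $\ip{V_s^{-1}}{X^*}\le R^2$.

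Consider the last run, in which $X_0=V_s$ and $\ip{X_0^{-1}}{X_K}\le7n$. Take $c_3\ge14$, so that $(K-1)\alpha\ge c_3\sqrt nL/2\ge7\sqrt n$. Inequality \eqref{eq:gap}, with $Z=X_K$ and $k=K-1$, gives
\[
\frac{\alpha^2}{t_{K-1}}=\ip C{X_{K-1}-X_K}\le\Delta(V_0)\exp\Bigl(-\frac{(K-1)\alpha}{10\sqrt n}\Bigr)\le\Delta(V_0)e^{-c_3L/20}.
\]
Inequality \eqref{eq:sum}, with $Z=X^*$ and $k=K$, gives $t_{K-1}\Delta_{K-1}\le5(R^2+K\alpha\sqrt n)$. Together they yield
\[
\Delta_K\le5\alpha^{-2}(R^2+K\alpha\sqrt n)\,e^{-c_3L/20}\,\Delta(V_0).
\]
Since $n\le R\le e^L$, the factor before the exponential is at most $c_3^{O(1)}e^{O(L)}$, with implied constants independent of $c_3$. For large enough $c_3$ we obtain $\Delta_K\le e^{-L}\Delta(V_0)\le\epsilon\Delta(V_0)$.
\end{proof}

\section{Convergence of the Dual sequence}
\label{sec:dual}

The dual estimates $(y_k,S_k)$ need not be feasible. The next theorem shows that a weighted average of them is feasible, and that its value approaches the optimum at the primal rate. This provides a computable stopping test.

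\begin{theorem}
\label{thm:dual}
Assume the hypotheses of Theorem \ref{thm:key} and condition \eqref{eq:start}, and put $R=\ip{\hat S}{X_0}$. For $1\le k\le K$, define
\[
\bar t_k=3\hat t+2\sum_{j=0}^{k-1}\lambda_jt_j,\qquad
\bar y_k=\frac1{\bar t_k}\Bigl(3\hat y+2\sum_{j=0}^{k-1}\lambda_jt_jy_j\Bigr).
\]
Then $\bar S_k=C-\cA^*\bar y_k$ is positive definite, and
\[
\ip C{X_k}-b^T\bar y_k\le\frac{5(R+k\alpha\sqrt n)}{\alpha^2}\,\Delta_0\exp\Bigl(-\frac{(k-1)^2\alpha^2}{5(R+k\alpha\sqrt n)}\Bigr).
\]
\end{theorem}

\begin{proof}
We have $\bar t_k\bar S_k=3\hat S+2\sum_{j=0}^{k-1}\lambda_jt_jS_j$, which is positive definite by \eqref{eq:start} and \eqref{eq:key}. The objective decreases, so $\ip{\hat S}{X_k}\le R$ and $\ip{S_j}{X_k}\le\ip{S_j}{X_j}$ for $j<k$. By \eqref{eq:CS},
\[
\bar t_k\bigl(\ip C{X_k}-b^T\bar y_k\bigr)=\bar t_k\ip{\bar S_k}{X_k}\le3(R+k\alpha\sqrt n).
\]
Part (3) of Theorem \ref{thm:feas} gives $\bar t_k\ge2t_{k-1}/e\ge2\alpha^2/(e\Delta_{k-1})$. It remains to bound $\Delta_{k-1}$ by \eqref{eq:gap}, using $\ip{X_0^{-1}}{X^*}\le R$.
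\end{proof}

\section{Comparison among AFS, GAFS and LAFS}
\label{sec:lower}

We compare the methods on one family of problems. Let $n\ge10$ and $n'=n-2$, and consider
\begin{equation}
\label{eq:example}
\min\ -\xi\quad\text{subject to}\quad
\begin{pmatrix}1&\xi\\ \xi&\eta\end{pmatrix}\oplus(1-\eta)I_{n'}\succeq0 .
\end{equation}
These matrices form an affine plane in $\mathbb S^n$, so \eqref{eq:example} has the form (P). For $X$ in this plane, write $\xi(X)$ and $\eta(X)$ for its coordinates, and put $\rho(X)=\eta(X)-\xi(X)^2$. The feasible region is $\xi^2\le\eta\le1$, and $\Delta(X)=1-\xi(X)$. All methods start at the analytic center $X_0$, where $\xi=0$ and $\eta=1/(n-1)$. Theorem \ref{thm:rate} applies with $R=n$.

At a strictly feasible point $V$ with values $\xi,\eta,\rho$, a direction with coordinates $(g,g')$ has squared local norm
\begin{equation}
\label{eq:exnorm}
\frac{(g'-2\xi g)^2}{\rho^2}+\frac{2g^2}\rho+\frac{n'g'^2}{(1-\eta)^2}.
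\end{equation}
Put $\mu=n'\rho^2/(1-\eta)^2$. Minimizing \eqref{eq:exnorm} over $g'$ shows that $D(V)$ has the coordinates $g=\sigma(V)$ and $g'=2\xi g/(1+\mu)$, where
\[
\frac1{\sigma(V)^2}=\frac2\rho+\frac{4\xi^2n'}{(1+\mu)(1-\eta)^2}.
\]
In particular, $\sigma(V)\le\sqrt{\rho/2}$. If $|\xi|\le1/2$ and $\rho\le2/n'$, then $\eta\le1/2$, and the last term is at most $4n'\le8/\rho$. Thus
\begin{equation}
\label{eq:speed}
\sigma(V)\ge\tfrac14\sqrt{\rho(V)}\qquad\text{if }|\xi(V)|\le\tfrac12\text{ and }\rho(V)\le2/n'.
\end{equation}
If $\xi(V)\ge0$, then $g'\le2\xi(V)g$. So a move from any point $Y$ of the plane along $D(V)$, which increases $\xi$ by $s\ge0$, ends at a point $Y'$ with
\begin{equation}
\label{eq:drop}
\rho(Y')\le\rho(Y)+2\bigl(\xi(V)-\xi(Y)\bigr)s-s^2 .
\end{equation}

\subsection{Fixed momentum weights}

\begin{theorem}
\label{thm:lower}
Run LAFS on \eqref{eq:example}, and let $0<\epsilon\le1/4$. Let $k(\epsilon)$ be the first $k$ with $\min\{\Delta(X_k),\Delta(U_k)\}\le\epsilon$, or $\infty$ if there is none.
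\begin{enumerate}
\item For every momentum scheme, $k(\epsilon)=\Omega(\alpha^{-1}\sqrt n\log(1/\epsilon))$.
\item If $\theta<1/2$, there are $c_4,c_5$ such that $k(\epsilon)=\infty$ whenever $c_4/\sqrt n\le\alpha\le c_5$.
\end{enumerate}
Consequently, if $\theta<1/2$, then $k(\epsilon)=\Omega(n\log(1/\epsilon))$ for every step size $\alpha\le c_5$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:feas}, each step of either sequence has local norm at most $\kappa$ at its initial point. By \eqref{eq:exnorm}, the step multiplies $1-\eta$ by at least $1-\kappa/\sqrt{n'}\ge\exp(-2\kappa/\sqrt{n'})$. Initially $1-\eta\ge8/9$, whereas $\Delta\le\epsilon$ implies $1-\eta\le2\epsilon$. Hence
\[
\frac{2\kappa\,k(\epsilon)}{\sqrt{n'}}\ge\log\frac4{9\epsilon}\ge\frac13\log\frac1\epsilon ,
\]
which proves part (1).

For part (2), put $\tau=1/2-\theta$, $g_k=\alpha\sigma(U_k)$, $\rho_k=\rho(X_k)$ and $\theta_k=\sum_{j=1}^k\beta_j$. Lemma \ref{lem:norms} gives $e^{-\kappa j}\le g_{k-j}/g_k\le e^{\kappa j}$ for $0\le j\le k$. The difference $o_k=\xi(U_k)-\xi(X_k)=\sum_{j=1}^k\beta_jg_{k-j}$ therefore satisfies
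\[
|o_k|\le Mg_k,\qquad|o_k-\theta_kg_k|\le M\kappa g_k .
\]
Choose an integer $k_0\ge2M$ with $\theta_k\le\theta+\tau/4$ for all $k\ge k_0$. Choose $c_5$ so that $\alpha\le c_5$ implies \eqref{eq:small}, $M\kappa\le\tau/4$ and $e^{2\kappa(k_0+1)}\le5/4$.

For $k\ge k_0$ we have $\xi(X_k)\ge\sum_{j=1}^{k_0}g_{k-j}\ge Mg_k$, so $\xi(U_k)\ge0$. Then \eqref{eq:drop} gives
\begin{equation}
\label{eq:rhodrop}
\rho_{k+1}\le\rho_k+2o_kg_k-g_k^2\le\rho_k-\tau g_k^2\qquad(k\ge k_0).
\end{equation}
Since $\rho$ is the determinant of the $2\times2$ block, $X\approx_sY$ implies $\rho(X)\le e^{2s}\rho(Y)$. Hence $\rho_k\le\frac54\rho_0$ for $k\le k_0$, and by \eqref{eq:rhodrop} for all $k$. Likewise,
\[
\tfrac45\rho_k\le\rho(U_k)\le\tfrac54\rho_k\le2/n' .
\]
It follows that $g_k\le\alpha/\sqrt{n'}$ and $|o_k|\le1/4$ for all $k$.

If $k\ge k_0$ and $\xi(X_k)\le1/4$, then \eqref{eq:speed} gives $g_k\ge\alpha\sqrt{\rho_k}/5$. By \eqref{eq:rhodrop},
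\[
g_k\le\frac{5(\rho_k-\rho_{k+1})}{\tau\alpha\sqrt{\rho_k}}\le\frac{10}{\tau\alpha}\bigl(\sqrt{\rho_k}-\sqrt{\rho_{k+1}}\bigr).
\]
The sequence $\xi(X_k)$ is increasing. As long as $\xi(X_k)\le1/4$, summation therefore gives
\[
\xi(X_{k+1})\le\frac{k_0\alpha}{\sqrt{n'}}+\frac{10}{\tau\alpha}\sqrt{\frac2{n'}}=O\Bigl(\frac1{\alpha\sqrt n}\Bigr).
\]
This is at most $1/4$ when $\alpha\ge c_4/\sqrt n$ and $c_4$ is large. By induction, $\xi(X_k)\le1/4$ and $\xi(U_k)\le1/2$ for all $k$, which proves part (2). For the last assertion, apply part (1) when $\alpha<c_4/\sqrt n$.
\end{proof}

Part (1) also shows that the bound of Theorem \ref{thm:rate} for $R=O(n)$ is optimal among these schemes, up to the factor $\log(nL)$.

\subsection{Long steps and varying momentum}

GAFS chooses its momentum coefficient adaptively, so it is not a linear scheme. The following iteration covers it:
\begin{equation}
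\label{eq:general}
Y_k=P_k+\gamma_k(P_k-P_{k-1}),\qquad P_{k+1}=Y_k+\alpha_kD(V_k).
\end{equation}
Here $P_{-1}=P_0=X_0$, the numbers $\gamma_k\ge0$ are arbitrary, and $V_k$ is any strictly feasible point on the segment from $P_k$ to $Y_k$. AFS has $\gamma_k=0$. The heavy ball and the semidefinite form of GAFS have $V_k=P_k$, and Nesterov's usual scheme has $V_k=Y_k$. A long step, which covers a fraction $f$ of the distance from $V_k$ to the boundary, has $\alpha_k\ge f$.

\begin{theorem}
\label{thm:gafs}
Apply \eqref{eq:general} to \eqref{eq:example} with $\alpha_k\ge16/\sqrt{n-1}$ for all $k$. If the points $P_k$ remain feasible, then $\Delta(P_k)\ge1/2$ for all $k$.
\end{theorem}

\begin{proof}
Put $\alpha=16/\sqrt{n-1}$ and $\Phi=\xi+8\sqrt\rho/\alpha$, so that $\Phi(P_0)=1/2$. Consider a move that increases $\xi$ by $s\ge0$ and changes $\rho>0$ to $\rho'\ge0$. It does not increase $\Phi$ if
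\begin{equation}
\label{eq:criterion}
\rho-\rho'\ge\tfrac14\alpha s\sqrt\rho ,
\end{equation}
because $\rho-\rho'\le2\sqrt\rho(\sqrt\rho-\sqrt{\rho'})$. We show by induction that for all $k\ge1$,
\[
\Phi(P_k)\le\tfrac12,\qquad\rho(P_k)\le\rho(P_{k-1}),\qquad v_k:=\xi(P_k)-\xi(P_{k-1})>\tfrac14\alpha\sqrt{\rho(P_k)} .
\]

Assume these statements up to index $k\ge1$. On the line through $P_{k-1}$ and $P_k$, we have $\rho=\rho(P_k)-us-s^2$ for some number $u$, where $s=\xi-\xi(P_k)$. The inequality $\rho(P_{k-1})\ge\rho(P_k)$ means that $u\ge v_k$. Hence the move from $P_k$ to $Y_k$ satisfies \eqref{eq:criterion}, and
\[
0\le\xi(V_k)\le\xi(Y_k),\qquad\rho(Y_k)\le\rho(V_k)\le\rho(P_k)\le2/n' .
\]
These conclusions also hold for $k=0$, when $Y_0=V_0=P_0$.

Now let $s=\alpha_k\sigma(V_k)>0$. By \eqref{eq:drop}, $\rho(Y_k)\ge\rho(P_{k+1})+s^2>0$. So $\Phi(Y_k)$ is defined, and $\xi(V_k)\le\Phi(Y_k)\le\Phi(P_k)\le1/2$. By \eqref{eq:speed}, $s\ge\alpha\sqrt{\rho(Y_k)}/4$. The move from $Y_k$ to $P_{k+1}$ therefore satisfies \eqref{eq:criterion} as well. Since $v_{k+1}\ge s$, all three statements hold for $k+1$. In particular, $\xi(P_k)\le1/2$ for all $k$.
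\end{proof}

Table \ref{tab:1} summarizes the comparison.

\begin{table}[h]
\centering
\caption{Worst-case number of iterations for reducing the gap of an SDP by a factor $4$ from the analytic center. Each scheme \eqref{eq:twopar} uses its best fixed step size, and $\beta\in[0,1)$ is fixed.}
\label{tab:1}
\begin{tabular}{llll}
\hline
Scheme & Parameters & $\theta$ & Iterations\\ \hline
AFS & $\beta=\gamma=0$ & $0$ & $\Omega(n)$\\
Heavy ball & $\gamma=0$ & $-\beta/(1-\beta)$ & $\Omega(n)$\\
Nesterov & $\gamma=\beta$ & $-\beta^2/(1-\beta)$ & $\Omega(n)$\\
Look-ahead \eqref{eq:simple} & $\beta=0,\ \gamma=1$ & $1$ & $O(\sqrt n\log n)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conc}

One momentum term brings Dikin's method within a logarithmic factor of the classical iteration bound for Interior Point Methods, for both LP and SDP. The scaling point must lie more than half a step ahead of the iterate. If it lies less than half a step ahead, the worst-case iteration count for SDP is at least linear in $n$. The acceleration sought in \cite{mn} is therefore available, although GAFS itself does not extend to a convergent method for SDP.

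\medskip
\textbf{Future research:} We do not know whether a constant step size gives $O(\sqrt nL)$ iterations, or what happens at $\theta=1/2$. Our lower bounds use one $2\times2$ semidefinite block and make no claim about LP. We have not optimized the constants or run numerical experiments, so the practical value of the look-ahead remains to be tested.

\appendix

\section*{Appendix A}

This appendix proves the two estimates used in Theorem \ref{thm:key}. They hold for every momentum scheme. We use the notation of \eqref{eq:defs} and \eqref{eq:energies}. Note that $p_k=0$ for $k<0$.

\begin{lemma}
\label{lem:q}
We have $\sqrt{E_2}\le M(\sqrt{E_1}+2\kappa\sqrt{E_0})$.
\end{lemma}

\begin{proof}
By definition, $q_k=U_k^{-1}(U_k-X_k)w_k=\sum_{j\ge1}\beta_jU_k^{-1}G_{k-j}w_k$. We substitute $w_k=w_{k-j}-\sum_{i=1}^jp_{k-i}$ and $G_{k-j}w_{k-j}=X_{k-j+1}p_{k-j}$. The second identity is trivial for $j>k$. This gives
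\[
q_k-\theta p_k=\sum_{j\ge1}\beta_j\Bigl[(p_{k-j}-p_k)+U_k^{-1}(X_{k-j+1}-U_k)p_{k-j}-U_k^{-1}G_{k-j}\sum_{i=1}^jp_{k-i}\Bigr].
\]
The operator norm of $U_k^{-1}H$ with respect to $|\cdot|_k$ is $\|U_k^{-1/2}HU_k^{-1/2}\|_2$. By Theorem \ref{thm:feas}, it is at most $e^{\kappa j}-1\le\kappa je^{\kappa j}$ for $H=X_{k-j+1}-U_k$, and at most $\alpha e^{\kappa j}$ for $H=G_{k-j}$. Also $|v|_k\le e^{\kappa i/2}|v|_{k-i}$. By \eqref{eq:small}, the $j$th bracket has $|\cdot|_k$-norm at most
\[
4^{j/\ell}\Bigl(\sum_{i=0}^{j-1}|p_{k-i}-p_{k-i-1}|_{k-i}+\kappa j|p_{k-j}|_{k-j}+\alpha\sum_{i=1}^j|p_{k-i}|_{k-i}\Bigr).
\]
Take the Euclidean norm over $0\le k<h$. The triangle inequality yields
\[
\sqrt{E_2}\le\sum_{j\ge1}j|\beta_j|4^{j/\ell}\bigl(\sqrt{E_1}+(\kappa+\alpha)\sqrt{E_0}\bigr),
\]
and $\alpha\le\kappa$.
\end{proof}

To bound $E_1$, we show that $X_k^{-1}$ is very close to a polynomial in $k$ on short intervals. The first step is a holomorphic extension of $D$ whose bounds do not depend on $n$ or on the data.

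\begin{lemma}
\label{lem:holo}
Let $U\succ0$. The map $D$ extends holomorphically to a neighborhood of the set of complex symmetric $V$ with $\|V-U\|_U\le1/20$. On this set, $\|D(V)\|_U\le2$.
\end{lemma}

\begin{proof}
Problem \eqref{eq:EAP} keeps its form under the congruence $H\mapsto U^{-1/2}HU^{-1/2}$, so we may assume that $U=I$. Let $\Pi$ be the orthogonal projection onto $\cL$, extended complex-linearly. Scaling $C$, we may assume that $\|\Pi C\|_F=1$.

Define $\mathcal T_VH=\Pi(V^{-1}HV^{-1})$ on the complexification of $\cL$. Since $\|V^{-1}-I\|_2\le1/19$, the operator norm of $\mathcal T_V-\mathrm{id}$ with respect to $\|\cdot\|_F$ is at most $(20/19)^2-1<1/9$. Thus $W=\mathcal T_V^{-1}\Pi C$ is holomorphic in $V$, and
\[
\|W-\Pi C\|_F\le\tfrac18,\qquad|\tr(W\,\Pi C)-1|\le\tfrac18 .
\]
For real $V$, we have $W=VS(V)V$ and $\tr(W\,\Pi C)=\sigma(V)^2$. The required extension is $-W/\sqrt{\tr(W\,\Pi C)}$, with the principal square root. Its norm is at most $(9/8)/\sqrt{7/8}<2$.
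\end{proof}

\begin{lemma}
\label{lem:poly}
Let $r\ge1$ and $N\ge\ell r$ be integers with $400MN\alpha\le1$, and let $s\ge0$ be an integer. There is a real matrix polynomial $\Psi$ of degree at most $r$ such that
\[
\bigl\|U_s^{1/2}\bigl(X_{s+i}^{-1}-\Psi(i)\bigr)U_s^{1/2}\bigr\|_2\le2^{1-r}\qquad(\ell r\le i\le5N).
\]
\end{lemma}

\begin{proof}
We insert a complex parameter $\zeta$, with $|\zeta|\le2$, into the recursion after time $s$. Set $\tilde U_0=U_s$, $\tilde X_0=X_s$, and $\tilde G_i=G_{s+i}$ for $i<0$. For $i\ge0$, let
\[
\tilde G_i=\alpha D(\tilde U_i),\qquad\tilde X_{i+1}=\tilde X_i+\zeta\tilde G_i,\qquad
\tilde U_{i+1}=\tilde U_i+\sum_{j\ge0}a_j\zeta^{1+\lfloor j/\ell\rfloor}\tilde G_{i-j}.
\]
Here $D$ is the extension around $U_s$ from Lemma \ref{lem:holo}. By \eqref{eq:Urec}, the value $\zeta=1$ gives the true iterates.

\emph{Bounds.} Suppose that $\tilde U_0,\dots,\tilde U_i$ are within $1/20$ of $U_s$ in the norm $\|\cdot\|_{U_s}$. Lemma \ref{lem:holo} and Theorem \ref{thm:feas} give $\|\tilde G_{i-j}\|_{U_s}\le2\alpha\,2^{j/\ell}$ for all $j\ge0$. Hence $\|\tilde U_{i+1}-\tilde U_i\|_{U_s}\le4M\alpha$. Since $4M\alpha\cdot5N\le1/20$, induction shows that all these matrices are defined for $i\le5N$ and are holomorphic in $|\zeta|<2$. Furthermore, $\|\tilde X_i-U_s\|_{U_s}\le M\alpha+20N\alpha\le1/2$, so
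\begin{equation}
\label{eq:cauchy}
\|U_s^{1/2}\tilde X_i^{-1}U_s^{1/2}\|_2\le2 .
\end{equation}

\emph{Taylor coefficients.} Consider a family $F_i(\zeta)=\sum_\nu F_{i,\nu}\zeta^\nu$, indexed by $0\le i\le5N$. Call it \emph{regular to order $\nu$} if, for each $\nu'\le\nu$, the coefficient $F_{i,\nu'}$ agrees for $i\ge\ell\nu'$ with a polynomial in $i$ of degree at most $\nu'$. In particular, $F_{i,0}$ does not depend on $i$.

This property is preserved by any fixed map that is holomorphic near $F_{i,0}$. Indeed, the coefficient of $\zeta^{\nu'}$ in the image is a sum of fixed multilinear expressions in coefficients $F_{i,\nu_1},F_{i,\nu_2},\dots$ whose orders add up to $\nu'$.

The families $\tilde U$ and $\tilde X$ are regular to order $0$. Suppose that they are regular to order $\nu-1$, where $1\le\nu\le r$. Then so is $\tilde G$, and
\[
\tilde U_{i+1,\nu}-\tilde U_{i,\nu}=\sum_{0\le j<\ell\nu}a_j\tilde G_{i-j,\,\nu-1-\lfloor j/\ell\rfloor}.
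\]
For $i\ge\ell\nu$ we have $i-j\ge\ell(\nu-1-\lfloor j/\ell\rfloor)\ge0$. So the right side is a polynomial in $i$ of degree at most $\nu-1$ on this range. Summing over $i$ shows that $\tilde U$ is regular to order $\nu$. The same follows for $\tilde X$ from $\tilde X_{i+1,\nu}-\tilde X_{i,\nu}=\tilde G_{i,\nu-1}$.

By induction, $\tilde X$ is regular to order $r$, and hence so is $\tilde X^{-1}$. For $i\ge\ell r$, the sum of its Taylor coefficients of orders $0,\dots,r$ is a polynomial $\Psi(i)$ of degree at most $r$. It is real, because the recursion is real for real $\zeta$. By \eqref{eq:cauchy} and Cauchy's estimate, the remainder at $\zeta=1$ is at most $\sum_{\nu>r}2\cdot2^{-\nu}=2^{1-r}$ in the stated norm.
\end{proof}

\begin{lemma}
\label{lem:smooth}
There is $c_2$ such that \eqref{eq:smooth} holds for all $z\in\R^n$ and all integers $h\ge1$, $r\ge1$ and $N\ge\ell r$ with $400MN\alpha\le1$.
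\end{lemma}

\begin{proof}
We have $\kappa N\le1/200$. By Theorem \ref{thm:feas}, the matrices $X_i,U_i,X_k,U_k$ are comparable within an absolute factor whenever $|i-k|\le5N$. The same is then true of the norms $|\cdot|_i,|\cdot|_k$ and of the numbers $\varphi_i,\varphi_k$. From $p_k=X_{k+1}^{-1}G_kw_k$ we also get
\begin{equation}
\label{eq:trivial}
|p_k|_k^2=O(\alpha^2\varphi_k).
\end{equation}
Let $k_1=N+1+\ell r\le3N$. By \eqref{eq:trivial}, the terms of $E_1$ with $k<k_1$ contribute $O(N\alpha^2\varphi_0)$.

For the other terms, put $f_k=p_k-p_{k-1}=2w_k-w_{k+1}-w_{k-1}$. With the filters $Q$ and $T$ of Lemma \ref{lem:filter}, we have the decomposition into convolutions
\[
f=Q*f+T*p .
\]

The vector $(Q*f)_k$ is a linear combination of the $w_i$ with $|i-k|\le N+1$. The absolute values of its coefficients sum to at most $4\sqrt{2N+1}$, and the combination vanishes on polynomials of degree at most $r$. For $k\ge k_1$, apply Lemma \ref{lem:poly} with $s=k-k_1$. All indices involved satisfy $\ell r\le i-s\le5N$, so
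\[
|(Q*f)_k|_s\le4\sqrt{2N+1}\;2^{1-r}(z^TU_s^{-1}z)^{1/2}.
\]
Thus $|(Q*f)_k|_k^2=O(N4^{-r}\varphi_k)$.

To bound $T*p$, divide $\{0,\dots,h-1\}$ into consecutive blocks of $N+1$ indices, the last one possibly shorter. For a block $J$, let $J'$ be the set of integers within distance $N+1$ of $J$. The values of $T*p$ on $J$ do not change if $p$ is set to zero outside $J'$. Apply Parseval's identity to this truncated sequence, in the fixed norm $|\cdot|_{\min J}$. Since $|T(\omega)|^2\le4r/N$ and the norms are comparable on $J'$,
\[
\sum_{k\in J}|(T*p)_k|_k^2=O\Bigl(\frac rN\sum_{i\in J'}|p_i|_i^2\Bigr).
\]
Each index belongs to at most three sets $J'$. Negative indices contribute nothing. By \eqref{eq:trivial}, the indices $h\le i\le h+N$ contribute $O(N\alpha^2\varphi_h)$. Hence
\[
\sum_{k=0}^{h-1}|(T*p)_k|_k^2=O\Bigl(\frac rNE_0+N\alpha^2\varphi_h\Bigr).
\]
Combining the three estimates proves \eqref{eq:smooth}.
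\end{proof}

\section*{Appendix B}

This appendix collects standard facts about problem \eqref{eq:EAP} and the filter of \cite{herrmann}, with short proofs.

\begin{lemma}
\label{lem:EAP}
For $U\succ0$, we have $\sigma(U)>0$. The unique solution of \eqref{eq:EAP} is $-US(U)U/\sigma(U)$. It has local norm $1$ and objective value $-\sigma(U)$.
\end{lemma}

\begin{proof}
The objective is not constant on the feasible region, so $S(U)\ne0$. For $H\in\cL$, the Cauchy--Schwarz inequality gives $\ip CH=\ip{S(U)}H\ge-\sigma(U)\|H\|_U$. Equality holds exactly for the nonnegative multiples of $-US(U)U$. This matrix lies in $\cL$ by the definition of $y(U)$, and its local norm is $\sigma(U)$.
\end{proof}

\begin{lemma}
\label{lem:norms}
Let $U\succ0$ and $V\in\mathbb S^n$.
\begin{enumerate}
\item If $0\le s\le1$ and $\|V-U\|_U\le s/2$, then $U\approx_sV$.
\item If $U\approx_sV$, then $U^{-1}\approx_sV^{-1}$, $\|H\|_V\le e^s\|H\|_U$ for all $H$, and $\sigma(U)\le e^s\sigma(V)$.
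\end{enumerate}
\end{lemma}

\begin{proof}
In part (1), the eigenvalues of $U^{-1/2}VU^{-1/2}$ lie in $[1-s/2,1+s/2]\subseteq[e^{-s},e^s]$. In part (2), inversion reverses the semidefinite order, and $\|H\|_V\le\|V^{-1/2}U^{1/2}\|_2^2\|H\|_U\le e^s\|H\|_U$. Hence $e^{-s}D(U)$ is feasible for \eqref{eq:EAP} at $V$, which gives the last inequality.
\end{proof}

\begin{lemma}
\label{lem:filter}
For integers $N\ge r\ge1$, there is $Q(\omega)=\sum_{|j|\le N}Q_je^{-\mathrm ij\omega}$ with real coefficients such that:
\begin{enumerate}
\item $\sum_j|Q_j|\le\sqrt{2N+1}$, and convolution with $(Q_j)$ annihilates all polynomials of degree at most $r$.
\item $T(\omega)=(1-e^{-\mathrm i\omega})(1-Q(\omega))$ satisfies $|T(\omega)|^2\le4r/N$ for all real $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x=\sin^2(\omega/2)$ and $Q=\sum_{j=r}^N\binom Njx^j(1-x)^{N-j}$. This is a real, even trigonometric polynomial of degree at most $N$, with $0\le Q\le1$. Parseval's identity and the Cauchy--Schwarz inequality bound $\sum_j|Q_j|$. Since $Q$ has a zero of order $2r>r$ at $\omega=0$, we have $\sum_jQ_jj^\nu=0$ for $0\le\nu\le r$. Finally,
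\[
x(1-Q)=\sum_{j=0}^{r-1}\frac{j+1}{N+1}\binom{N+1}{j+1}x^{j+1}(1-x)^{N-j}\le\frac r{N+1},
\]
and $|T|^2=4x(1-Q)^2\le4x(1-Q)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{dikin} I. I. Dikin, ``Iterative solution of problems of linear and quadratic programming,'' \textit{Soviet Mathematics Doklady}, vol. 8, 1967.

\bibitem{barnes} E. R. Barnes, ``A variation on Karmarkar's algorithm for solving linear programming problems,'' \textit{Mathematical Programming}, vol. 36, 1986.

\bibitem{vmf} R. J. Vanderbei, M. S. Meketon, and B. A. Freedman, ``A modification of Karmarkar's linear programming algorithm,'' \textit{Algorithmica}, vol. 1, 1986.

\bibitem{tm} T. Tsuchiya and M. Muramatsu, ``Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems,'' \textit{SIAM Journal on Optimization}, vol. 5, 1995.

\bibitem{masc} W. F. Mascarenhas, ``The affine scaling algorithm fails for stepsize 0.999,'' \textit{SIAM Journal on Optimization}, vol. 7, 1997.

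\bibitem{ms} N. Megiddo and M. Shub, ``Boundary behavior of interior point algorithms in linear programming,'' \textit{Mathematics of Operations Research}, vol. 14, 1989.

\bibitem{mura} M. Muramatsu, ``Affine scaling algorithm fails for semidefinite programming,'' \textit{Mathematical Programming}, vol. 83, 1998.

\bibitem{semiinf} R. J. Vanderbei, ``Affine-scaling trajectories associated with a semi-infinite linear program,'' \textit{Mathematics of Operations Research}, vol. 20, 1995.

\bibitem{bcj} E. R. Barnes, S. Chopra, and D. L. Jensen, ``A polynomial time version of the affine scaling algorithm,'' technical report, 1988.

\bibitem{mar} R. D. C. Monteiro, I. Adler, and M. G. C. Resende, ``A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension,'' \textit{Mathematics of Operations Research}, vol. 15, 1990.

\bibitem{jrt} B. Jansen, C. Roos, and T. Terlaky, ``A polynomial primal-dual Dikin-type algorithm for linear programming,'' \textit{Mathematics of Operations Research}, vol. 21, 1996.

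\bibitem{sz} J. F. Sturm and S. Zhang, ``An $O(\sqrt nL)$ iteration bound primal-dual cone affine scaling algorithm for linear programming,'' \textit{Mathematical Programming}, vol. 72, 1996.

\bibitem{rs} J. Renegar and M. Sondjaja, ``A polynomial-time affine-scaling method for semidefinite and hyperbolic programming,'' arXiv:1410.6734, 2014.

\bibitem{kn} R. Kannan and H. Narayanan, ``Random walks on polytopes and an affine interior point method for linear programming,'' \textit{Mathematics of Operations Research}, vol. 37, 2012.

\bibitem{mn} M. S. Morshed and M. Noor-E-Alam, ``Generalized affine scaling algorithms for linear programming problems,'' arXiv:1804.07373, 2018.

\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \textit{USSR Computational Mathematics and Mathematical Physics}, vol. 4, 1964.

\bibitem{nesterov} Y. Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \textit{Soviet Mathematics Doklady}, vol. 27, 1983.

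\bibitem{bl} D. A. Bayer and J. C. Lagarias, ``The nonlinear geometry of linear programming, I and II,'' \textit{Transactions of the American Mathematical Society}, vol. 314, 1989.

\bibitem{am} I. Adler and R. D. C. Monteiro, ``Limiting behavior of the affine scaling continuous trajectories for linear programming problems,'' \textit{Mathematical Programming}, vol. 50, 1991.

\bibitem{popov} L. D. Popov, ``A modification of the Arrow--Hurwicz method for search of saddle points,'' \textit{Mathematical Notes}, vol. 28, 1980.

\bibitem{malitsky} Y. Malitsky, ``Projected reflected gradient methods for monotone variational inequalities,'' \textit{SIAM Journal on Optimization}, vol. 25, 2015.

\bibitem{gv} V. Gelfreich and A. Vieiro, ``On exponentially accurate approximation of a near the identity map by an autonomous flow,'' arXiv:2411.03188, 2024.

\bibitem{herrmann} O. Herrmann, ``On the approximation problem in nonrecursive digital filter design,'' \textit{IEEE Transactions on Circuit Theory}, vol. 18, 1971.

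\bibitem{khachiyan} L. G. Khachiyan, ``Rounding of polytopes in the real number model of computation,'' \textit{Mathematics of Operations Research}, vol. 21, 1996.

\bibitem{dnt} A. Deza, E. Nematollahi, and T. Terlaky, ``How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds,'' \textit{Mathematical Programming}, vol. 113, 2008.

\end{thebibliography}

\end{document}
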